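# A Short Proof of the Representation Theorem for the Service Violation Index

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Cui, Long, Qi and Zhang that represents the Service Violation Index by a normalized convex risk measure. Both directions, and the formula recovering the risk measure, follow from one equivalence between two inequalities. The original statement relies on two tacit conditions: the index depends on the requirement window only through the violation, and the set minimized over in the recovery formula is nonempty. Both hold automatically when monotonicity is read across windows and the random variables are bounded. We show that the representation implies both conditions and that the statement is false without either, so the proof covers every index for which the conclusion is true.

Key words: service violation index, convex risk measure, satisficing, representation theorem

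## 1. Introduction

A supplier who manages its retailers' stock often aims to keep each inventory level inside a prescribed window. To measure how well this is done under uncertain demand, Cui et al. (2023) introduced the Service Violation Index (SVI) through seven axioms. Their main theorem (Theorem 1) represents the index as the least total scaling that makes every violation acceptable to one convex risk measure. The objective of their inventory routing model is built from this representation.

The theorem belongs to a line of work on target-based criteria. Aumann and Serrano (2008) measured the riskiness of a gamble by a critical scale, and Brown and Sim (2009) linked satisficing measures to families of risk measures. The closest relatives of the SVI are the underperformance riskiness index of Hall et al. (2015) and the multi-period criterion of Chen et al. (2015). Long et al. (2023) gave a related representation for fragility measures. We claim no novelty for the correspondence between such indices and convex risk measures.

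Our tools are also classical. A set of acceptable positions yields a risk measure by translation (Artzner et al. 1999, Föllmer and Schied 2002) and a Minkowski gauge by scaling. Moresco et al. (2021) placed these two constructions side by side in their study of deviation measures. Passing between an index and risk measures through level sets is the method of Cherny and Madan (2009) and Drapeau and Kupper (2013), and Righi (2021, Theorem 3.3) used it to transfer a continuity property.

Two features of the existing proof call for a second look. The first is its length: it checks the axioms for vectors one at a time, and left continuity takes a two-case $\epsilon$–$\delta$ argument resting on a lemma of Chen et al. (2015). The second is that its "only if" part constructs a risk measure without showing that this measure represents the given index. That step needs two conditions which the printed axioms do not supply.

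This note makes two contributions.

- We prove the theorem, with those two conditions made explicit, from a single scalar equivalence. The only outside fact used is that a finite convex function on $\mathbb R$ is continuous.
- We show that the two conditions cost no generality. Every representable index satisfies them, and the theorem fails if either is dropped.

Section 2 states the theorem and the counterexamples, Section 3 compares the two proofs, and Section 4 concludes. All proofs are in the Appendix. Comments on the text of Cui et al. (2023) refer to its manuscript version.

**Notations:** Let $[I]=\{1,\dots,I\}$. The space $\mathcal V$ is any vector space of real random variables that contains the constants and is closed under pairwise maxima. Its elements need not be bounded. We write $z,z'$ for elements of $\mathcal V$ and $\boldsymbol x,\boldsymbol y$ for elements of $\mathcal V^I$. Inequalities hold state by state and coordinate by coordinate, and $z>0$ means that $z\ge\epsilon$ for some constant $\epsilon>0$. The unit vectors are $\boldsymbol e_i$, the vector of ones is $\boldsymbol 1$, and $(x_i,\boldsymbol w_{-i})$ is $\boldsymbol w$ with its $i$th entry replaced by $x_i$. We set $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

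## 2. Model

Section 2.1 recalls the definitions. Section 2.2 gives the representation and its exact scope.

### 2.1. Problem statement

A *window* is a product $W\subseteq\mathbb R^I$ of nonempty closed intervals with endpoints $\underline\tau_i\le\overline\tau_i$, where each interval has at least one finite endpoint. The *violation* of $\boldsymbol x$ is

$$v_W(\boldsymbol x)=\big(\max\{x_i-\overline\tau_i,\ \underline\tau_i-x_i\}\big)_{i\in[I]}.$$

The window $O=(-\infty,0]^I$ plays a special role, because $v_O(\boldsymbol x)=\boldsymbol x$.

**Definition 1 (Cui et al. 2023).** *A family $\rho$ of functions $\rho_W:\mathcal V^I\to[0,\infty]$, indexed by windows, is an SVI if the following hold for all $W,\boldsymbol x,\boldsymbol y$.*

1. *Monotonicity: $v_W(\boldsymbol x)\ge v_W(\boldsymbol y)$ implies $\rho_W(\boldsymbol x)\ge\rho_W(\boldsymbol y)$.*
2. *Satisficing: $\rho_W(\boldsymbol x)=0$ if $v_W(\boldsymbol x)\le\boldsymbol 0$, and $\rho_W(\boldsymbol x)=\infty$ if some coordinate of $v_W(\boldsymbol x)$ is $>0$.*
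3. *Convexity: $\rho_W$ is convex.*
4. *Positive homogeneity: $\rho_{\lambda W}(\lambda\boldsymbol x)=\lambda\rho_W(\boldsymbol x)$ for $\lambda\ge0$.*
5. *Dimension-wise additivity: $\rho_W(\boldsymbol x)=\sum_{i\in[I]}\rho_W((x_i,\boldsymbol w_{-i}))$ for $\boldsymbol w\in W$.*
6. *Order invariance: $\rho_{\boldsymbol PW}(\boldsymbol P\boldsymbol x)=\rho_W(\boldsymbol x)$ for permutation matrices $\boldsymbol P$.*
7. *Left continuity: $\lim_{a\downarrow0}\rho_O(\boldsymbol x-a\boldsymbol 1)=\rho_O(\boldsymbol x)$.*

A *normalized convex risk measure* is a nondecreasing convex function $\mu:\mathcal V\to\mathbb R$ with $\mu(0)=0$ that is cash invariant, meaning that $\mu(z+a)=\mu(z)+a$ for $a\in\mathbb R$.

### 2.2. Representation of the Service Violation Index

The two tacit conditions are the following.

**Assumption 1.**

*(a) The window matters only through the violation: $\rho_W(\boldsymbol x)=\rho_O(v_W(\boldsymbol x))$ for all $W$ and $\boldsymbol x$.*

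*(b) For each $z\in\mathcal V$, some $a\in\mathbb R$ satisfies $\rho_O((z-a)\boldsymbol e_1)\le1$.*

**Theorem 1.** *A family $\rho$ is an SVI satisfying Assumption 1 if and only if there is a normalized convex risk measure $\mu$ such that, for all $W$ and $\boldsymbol x$,*

$$\rho_W(\boldsymbol x)=\inf\Big\{\sum_{i\in[I]}\alpha_i\ \Big|\ \mu\Big(\frac{v_W(\boldsymbol x)_i}{\alpha_i}\Big)\le0,\ \alpha_i>0,\ \forall i\in[I]\Big\}.\tag{1}$$

*In that case $\mu$ is unique, and*

$$\mu(z)=\min\{a\in\mathbb R\mid\rho_O((z-a)\boldsymbol e_1)\le1\}.\tag{2}$$

Cui et al. explain monotonicity as saying that a larger violation carries more risk. It is natural to read this *across windows*, so that $v_W(\boldsymbol x)\ge v_{W'}(\boldsymbol y)$ implies $\rho_W(\boldsymbol x)\ge\rho_{W'}(\boldsymbol y)$. With this reading and bounded variables, their statement holds word for word.

**Corollary 1.** *Suppose that the elements of $\mathcal V$ are bounded and that Property 1 is read across windows. Then $\rho$ is an SVI if and only if (1) holds for a normalized convex risk measure $\mu$, and this measure is given by (2).*

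Neither part of Assumption 1 can be removed from Theorem 1.

**Example 1 (Weights that depend on the window).** *Let $I=2$, and let $\mathcal V$ consist of all random variables on two equally likely states. Put $r(z)=\inf\{\alpha>0\mid\log\mathbb E[e^{z/\alpha}]\le0\}$. Let $c_i(W)=1$ if $\overline\tau_i=0$, and $c_i(W)=2$ otherwise. Then*

$$\rho_W(\boldsymbol x)=\sum_{i\in[2]}c_i(W)\,r(v_W(\boldsymbol x)_i)$$

*satisfies Properties 1–7 and Assumption 1(b). However, no $\mu$ gives (1), even on the single window $[-2,0]\times[0,2]$.*

**Example 2 (Unbounded violations).** *Suppose that $\mathcal V$ contains a variable that is not bounded above. Let $\rho_W(\boldsymbol x)$ be $0$ if $v_W(\boldsymbol x)\le\boldsymbol 0$, and $\infty$ otherwise. Then $\rho$ satisfies Properties 1–7 and Assumption 1(a), but no normalized convex risk measure gives (1).*

## 3. Comparison with the Earlier Proof

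In each direction, our proof produces a function $r:\mathcal V\to[0,\infty]$ such that

$$\rho_W(\boldsymbol x)=\sum_{i\in[I]}r(v_W(\boldsymbol x)_i)\tag{3}$$

and

$$\boxed{\ r(z-a)\le\alpha\iff\alpha\,\mu(z/\alpha)\le a\ }\qquad\forall z\in\mathcal V,\ a\in\mathbb R,\ \alpha>0.\tag{4}$$

Equation (3) removes the vectors and the windows. Equivalence (4) says that the index and the risk measure solve the same inequality, one for the scale $\alpha$ and the other for the cash amount $a$. Separate arguments of the earlier proof become special cases of it.

| Claim | Cui et al. (2023) | This note |
|---|---|---|
| Satisficing | Two separate checks | Set $z=0$ in (4) |
| Left continuity | Finite and infinite cases, a tolerance divided among coordinates, and two uses of an external lemma | Let $a\downarrow0$ in (4) |
| Formula (2) | Six equalities and an auxiliary equivalence | Set $\alpha=1$ in (4) |
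| The constructed $\mu$ represents $\rho$ | Not shown | Set $a=0$ in (4) and use (3) |

The main saving is in left continuity. On the right of (4), the shift $a$ is no longer inside any function, so the limit needs no estimate and infinite values need no separate treatment. For convexity of the index we keep the standard gauge argument, which Cui et al. also use.

## 4. Conclusions

The representation of the SVI reduces to the scalar equivalence (4). It holds exactly for those indices that satisfy Assumption 1, and for bounded variables it is enough to state monotonicity across windows. Indices defined directly by (1), including the utility-based index used for inventory routing, satisfy the assumption automatically.

## Appendix

### Proof of Theorem 1.

**The "if" direction.** Let (1) hold, and put $r(z)=\inf\{\alpha>0\mid\mu(z/\alpha)\le0\}$. The constraints in (1) separate by coordinate, which gives (3). The function $r$ is nondecreasing because $\mu$ is, and rescaling $\alpha$ gives $r(\lambda z)=\lambda r(z)$ for $\lambda>0$.

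The map $t\mapsto\mu(tz)$ is finite and convex on $\mathbb R$, hence continuous, and it vanishes at $0$. So $\{t\ge0\mid\mu(tz)\le0\}$ is a closed interval containing $0$. Taking $t=1/\alpha$ shows that, for $\alpha>0$, we have $\mu(z/\alpha)\le0$ exactly when $r(z)\le\alpha$. Replacing $z$ by $z-a$ and using cash invariance yields (4). We now specialize (4) in four ways.

- **$z=0$.** For every $\alpha>0$, $r(-a)\le\alpha$ if and only if $a\ge0$. So $r$ is $0$ on nonpositive constants and $\infty$ on positive constants. In particular, (3) gives $\rho_O(z\boldsymbol e_1)=r(z)$.

- **$\alpha=1$.** We have $r(z-a)\le1$ if and only if $a\ge\mu(z)$. This proves (2), and with it the uniqueness of $\mu$ and Assumption 1(b).

- **$a=0$.** Suppose $r(z)\le\alpha$ and $r(z')\le\beta$ with $\alpha,\beta>0$. Then $\mu\le0$ at $z/\alpha$ and at $z'/\beta$, hence at their convex combination $(z+z')/(\alpha+\beta)$. So $r(z+z')\le\alpha+\beta$. Thus $r$ is subadditive and, being positively homogeneous, convex.

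- **$a\downarrow0$.** For every $\alpha>0$,
$$\sup_{a>0}r(z-a)\le\alpha\iff\alpha\mu(z/\alpha)\le0\iff r(z)\le\alpha.$$
Since $r$ is nondecreasing, $\lim_{a\downarrow0}r(z-a)=\sup_{a>0}r(z-a)=r(z)$ in $[0,\infty]$.

Equation (3) carries these facts over to $\rho$. Properties 1, 2 and 5 follow from the monotonicity of $r$ and its values on constants. Property 3 holds because $r$ is nondecreasing and convex and $v_W$ is convex. Property 4 follows from $v_{\lambda W}(\lambda\boldsymbol x)=\lambda v_W(\boldsymbol x)$, with $r(0)=0$ covering $\lambda=0$. Property 7 is the limit above, summed over coordinates. Property 6 and Assumption 1(a) are immediate from (3).

**The "only if" direction.** Let $\rho$ be an SVI satisfying Assumption 1, and put $r(z)=\rho_O(z\boldsymbol e_1)$. Write $\boldsymbol v=v_W(\boldsymbol x)$. Assumption 1(a), Property 5 with $\boldsymbol w=\boldsymbol 0$, and Property 6 give, in turn,

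$$\rho_W(\boldsymbol x)=\rho_O(\boldsymbol v)=\sum_{i\in[I]}\rho_O(v_i\boldsymbol e_i)=\sum_{i\in[I]}r(v_i),$$

which is (3). By Properties 1–4 at the window $O$, the function $r$ is nondecreasing, convex and positively homogeneous, and it is $0$ on nonpositive constants and $\infty$ on positive ones. For $a>0$, (3) gives $\rho_O(z\boldsymbol e_1-a\boldsymbol 1)=r(z-a)$. Property 7 therefore yields $r(z-a)\to r(z)$ as $a\downarrow0$.

Consider $S(z)=\{a\in\mathbb R\mid r(z-a)\le1\}$. This set is nonempty by Assumption 1(b) and closed upward by monotonicity. To bound it below, fix $b\in S(-z)$. For $a\in S(z)$, averaging $z-a$ and $-z-b$ gives $r(-(a+b)/2)\le1$, so $a\ge-b$. The infimum $m$ of $S(z)$ belongs to $S(z)$, since $r(z-m)=\lim_{a\downarrow0}r(z-m-a)\le1$. Hence (2) defines a real number $\mu(z)$, and

$$\mu(z)\le a\iff r(z-a)\le1.\tag{5}$$

The condition on the right of (5) depends only on $z-a$, is preserved when $z$ decreases, and defines a convex set of pairs $(z,a)$. So $\mu$ is cash invariant, nondecreasing and convex. At $z=0$ the condition reads $a\ge0$, so $\mu(0)=0$.

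Applying (5) to $(z/\alpha,a/\alpha)$ and using the homogeneity of $r$ gives (4). By its case $a=0$, the constraints in (1) say that $\alpha_i>0$ and $\alpha_i\ge r(v_i)$. The infimum in (1) is therefore $\sum_i r(v_i)$, which equals $\rho_W(\boldsymbol x)$ by (3). Q.E.D.

### Proof of Corollary 1.

Let $\rho$ be an SVI. Since $v_O(v_W(\boldsymbol x))=v_W(\boldsymbol x)$, monotonicity across windows, used in both directions, gives Assumption 1(a). Property 2 gives Assumption 1(b) with any constant $a\ge z$. So Theorem 1 applies. Conversely, a family of the form (1) is an SVI by Theorem 1, and it is monotone across windows by (3). Q.E.D.

### Proof of Example 1.

The function $z\mapsto\log\mathbb E[e^z]$ is a normalized convex risk measure, its convexity being Hölder's inequality. So $r$ has the properties established in the "if" direction above. The weights are positive, do not depend on $\boldsymbol x$, are unchanged by positive scaling of $W$, and are permuted along with $W$. Properties 1–7 therefore follow just as they did from (3). Assumption 1(b) holds because the variables are bounded.

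Let $z$ take the values $\log(1/2)$ and $\log(3/2)$. The strictly convex function $t\mapsto\mathbb E[e^{tz}]$ equals $1$ at $t=0$ and $t=1$, so $r(z)=1$. Take $W=[-2,0]\times[0,2]$, $\boldsymbol x=(z,2)$ and $\boldsymbol y=(0,z+2)$. As $z\ge-1$, we have $v_W(\boldsymbol x)=(z,0)$ and $v_W(\boldsymbol y)=(0,z)$. The right side of (1) thus takes the same value at $\boldsymbol x$ and $\boldsymbol y$, whatever $\mu$ is. But $\rho_W(\boldsymbol x)=1$ and $\rho_W(\boldsymbol y)=2$. Q.E.D.

### Proof of Example 2.

The condition $v_W(\boldsymbol x)\le\boldsymbol 0$ is imposed coordinate by coordinate and defines a convex set of $\boldsymbol x$. It is preserved when the violation is decreased, positively scaled or permuted. This gives Properties 1–6 and Assumption 1(a). Property 7 holds because $\boldsymbol x\le a\boldsymbol 1$ for all $a>0$ exactly when $\boldsymbol x\le\boldsymbol 0$.

If $z$ is not bounded above, then $\rho_O((z-a)\boldsymbol e_1)=\infty$ for every $a$. So Assumption 1(b) fails, and Theorem 1 rules out (1). Q.E.D.
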